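\documentclass[11pt, a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\T}{\boldsymbol{T}}
\newcommand{\wv}{\boldsymbol{wv}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[The last shall be first]{``The last shall be first'': How unfair a symmetric and honest tournament can be}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In 2018 Hegarty, Martinsson and Wedin showed that a matchplay tournament can treat all players alike, never reward anyone for losing a match, and still favour a worse player over a better one. For each number $n$ of players they found a polytope of win-probability vectors which such tournaments can approximate, and they conjectured that no others occur. In particular, the best player should win with probability at least $1/n$ and the worst with probability at most $1/n$. We disprove the conjecture for every $n \geq 4$. The infimum of the best player's winning probability is $1/6$ for $n=4$ and zero for all $n \geq 5$. Our main result (Theorem \ref{thm:main}) determines the closure of the set of win-probability vectors for every $n \geq 50$: the only restriction is that no player other than the best can win with probability above $1/2$. Thus, for such $n$, rules tailored to the players' strengths can make it almost certain that one of the two worst players wins. This description is false for $3 \leq n \leq 8$.
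\end{abstract}

\maketitle

\section{Introduction}\label{sect:intro}

At the 2012 Olympic Games, four pairs were expelled from the women's badminton doubles for trying to lose their last group matches. All four had already qualified for the quarter-finals, and each preferred the draw that a defeat would bring. Many spectators blamed the players, but one may equally well blame the format. It is reasonable to ask of an organizer that winning a match should never hurt, and that the rules should be the same for everybody. How much protection do these two requirements give to a strong competitor?

To make the question precise we use the model in which Schwenk \cite{Sch} studied the seeding of knockout tournaments. Player $i$ beats player $j$ with a fixed probability $p_{ij}$, independently each time they meet. The players are numbered from best to worst, in the strong sense that $p_{ik} \geq p_{jk}$ for all $k$ whenever $i<j$. Hegarty, Martinsson and Wedin \cite{HMW} called a tournament \emph{honest} if it meets the first requirement above and \emph{symmetric} if it meets the second. They discovered that such a tournament may nevertheless give a worse player a higher chance of overall victory than a better one.

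To measure the effect, they introduced the closure $\cA_n$ of the set of vectors of winning probabilities in symmetric and honest $n$-player tournaments. Their main theorem \cite[Theorem 4.3]{HMW} is that $\cA_n$ contains an explicit polytope $\cA_n^*$. They proved that $\cA_n=\cA_n^*$ for $n \leq 3$, and conjectured the same for all $n$ \cite[Conjecture 4.2]{HMW}. In support of this they showed that there is no counterexample among \emph{frugal} tournaments, those in which a uniformly random player sits out all the matches \cite[Theorem 5.1]{HMW}. We know of no subsequent progress on the conjecture.

If true, the conjecture would offer some comfort. Throughout $\cA_n^*$ the best player does at least as well as in a lottery, and the worst player does no better. The one upper bound proved in \cite{HMW} for arbitrary $n$ is far weaker: a player other than the best wins with probability at most $\frac12$. We shall see that, once there are fifty players, this weak bound is the whole truth. That is,
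\[
\cA_n = \Big\{ x \in \mathbb{R}^n_{\geq 0} : \ \sum_{i=1}^n x_i = 1, \ \ x_2, \dots, x_n \leq \tfrac12 \Big\} \qquad \text{for all } n \geq 50.
\]
As in \cite{HMW}, our tournaments are designed with a particular matrix $(p_{ij})$ in mind, though without knowing which entrant is which. They remain symmetric and honest whatever the true probabilities are. We proceed as follows.

\begin{itemize}
\item Section \ref{sect:defi} gives the definitions and the facts we need from \cite{HMW}. It also reduces the design of tournaments to the design of monotone functions of a matrix.
\item Section \ref{sect:four} contains a short counterexample to the conjecture with four players. It shows that the lower bound $\frac16$ obtained in \cite{HMW} for the best of four players is sharp.
\item Section \ref{sect:nplayer} treats every $n \geq 5$. We show that the best player's chance can be arbitrarily close to zero while that of the worst is arbitrarily close to $\frac13$. We also show that the worst player's chance is bounded away from $\frac12$ when $4 \leq n \leq 8$.
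\item Section \ref{sect:jury} proves the main result, the above description of $\cA_n$ for $n \geq 50$. It does not depend on Sections \ref{sect:four} and \ref{sect:nplayer}.
\item Section \ref{sect:final} discusses related work and what is left open. In particular, we do not determine $\cA_n$ for $4 \leq n \leq 49$.
\end{itemize}

\section{Formal Definitions}\label{sect:defi}

We follow the terminology of \cite{HMW}. An \emph{$n$-player tournament} $\T$ is a randomized algorithm which calls for a bounded number of matches, one after another, between players from $[n]=\{1,\dots,n\}$, and then names one player as the winner. No match is drawn. Let $\cM_n$ be the set of matrices $P=(p_{ij}) \in [0,1]^{n \times n}$ with $p_{ij}+p_{ji}=1$ for all $i,j$. When we speak of raising an entry $p_{ij}$, it is understood that $p_{ji}$ is lowered accordingly. A matrix in $\cM_n$ is \emph{doubly monotonic} if $p_{ij}$ is non-increasing in $i$ and non-decreasing in $j$, and $\cD_n$ is the set of such matrices.

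If the matches are decided independently according to $P$, we write $\pi_i(P)$ for the probability that $i$ wins $\T$. The \emph{win vector} $\wv(\T,P)=(\pi_1(P),\dots,\pi_n(P))$ belongs to the simplex $\cP_n$ of probability vectors, whose corners we denote by $e_1,\dots,e_n$. For any map $\tau:[n] \to [n]$, let $P^{\tau} \in \cM_n$ have $(u,v)$-entry $p_{\tau(u)\tau(v)}$. When $\tau$ is a permutation we call $P^\tau$ a \emph{relabelling} of $P$.

\medskip
\noindent{\sc Symmetry:} $\T$ is \emph{symmetric} if $\pi_v(P^\tau)=\pi_{\tau(v)}(P)$ for every $P \in \cM_n$, every permutation $\tau$ and every player $v$.

\medskip
\noindent{\sc Honesty:} Consider a state of the algorithm in which a match involving $i$ has just been announced. Let $\pi_i^+(P)$ and $\pi_i^-(P)$ be the probabilities that $i$ goes on to win the tournament if he wins, respectively loses, this match, and later matches are decided according to $P$. Then $\T$ is \emph{honest} if $\pi_i^+(P) \geq \pi_i^-(P)$ for all such states and all $P \in \cM_n$. It is \emph{strictly honest} if moreover, whenever no entry of $P$ is $0$ or $1$, these inequalities are strict and any two players meet with positive probability.

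\medskip
The set $\cA_n$ is the closure of the set of all $\wv(\T,P)$ with $\T$ symmetric and honest and $P \in \cD_n$. The least and greatest values of $x_i$ on $\cA_n$ are denoted by $\Pi_{i,\,n}$ and $\Pi^{i,\,n}$.

To describe the polytope $\cA_n^*$, give each player $i$ two shares of size $\frac1{2n}$. He passes each share to a player $j \leq i$, and may pass both to the same $j$ only if $j \in \{1,i\}$. Then $\cA_n^*$ is the convex hull of the resulting distributions. All we need to know about it is that
\begin{equation}\label{eq:star}
x_1 \geq \frac1n \quad \text{and} \quad x_n \leq \frac1n \qquad \text{for all } x \in \cA_n^*.
\end{equation}
The following facts are Lemma 3.2, Proposition 3.3 and Proposition 4.1(iii) of \cite{HMW}.

\begin{lemma}[\cite{HMW}]\label{lem:known}
Let $\T$ be a symmetric and honest $n$-player tournament.
\begin{enumerate}
\item[(i)] For $i \neq j$ and $P \in \cM_n$, raising $p_{ij}$ does not decrease $\pi_i(P)$.
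\item[(ii)] If $P \in \cD_n$ and $i \geq 2$, then $\pi_i(P) \leq \frac12$.
\item[(iii)] If $n=4$ and $P \in \cD_4$, then $\pi_1(P) \geq \frac16$.
\end{enumerate}
\end{lemma}

We call $P \in \cM_n$ \emph{generic} if its off-diagonal entries are distinct. None of them then equals $\frac12$, and the value of $p_{ij}$, $i \neq j$, determines both $i$ and $j$. An example in $\cD_n$, with all entries in $(0,1)$, is $p_{ij}=\frac12+(2^j-2^i)/2^{n+1}$.

All our tournaments will consist of a long league followed by a weighted lottery, so we only need to specify the weights.

\begin{definition}
A \emph{rule} is any function $f:\cM_n \to \cP_n$. It is \emph{honest} if raising an entry $q_{ij}$ never decreases $f_i(Q)$. It \emph{realizes $x$ at $P$} if $f_v(P^\tau)=x_{\tau(v)}$ for every permutation $\tau$ and every $v$.
\end{definition}

Unlike the tournament maps of \cite[Section 6]{HMW}, rules need not be continuous. The next lemma is a minor adaptation of \cite[Proposition 6.3 and Subsection 6.1]{HMW}.

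\begin{lemma}\label{lem:rule}
If an honest rule realizes $x$ at $P$, then there are symmetric and strictly honest tournaments $\T_N$ with $\wv(\T_N,P) \to x$ as $N \to \infty$. In particular, $x \in \cA_n$ if $P \in \cD_n$.
\end{lemma}

\begin{proof}
Let $f$ be the rule. Let $r(t)$ be the entry of $P$ nearest to $t \in [0,1]$, with ties resolved towards $\frac12$. Then $r$ is non-decreasing and $r(1-t)=1-r(t)$. In $\T_N$, every pair plays $N$ matches according to a fixed schedule. Form $Q \in \cM_n$ by letting $q_{ij}$ be the value of $r$ at the proportion of their matches that $i$ won against $j$. Only now are any random choices made. With probability $1/N$, the winner of a uniformly random match wins the tournament. Otherwise we pick a uniformly random permutation $\tau$, draw $v$ from the distribution $f(Q^\tau)$, and name $\tau(v)$ as the winner.

The random permutation makes $\T_N$ symmetric. If the results of all other matches, past and future, are fixed, then turning a loss into a win strictly increases a player's chance. So $\T_N$ is strictly honest. When the matches are decided according to $P$, the law of large numbers gives $Q=P$ with probability tending to one, and hence $\wv(\T_N,P) \to x$.
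\end{proof}

\section{Four-Player Tournaments}\label{sect:four}

We begin with the smallest case left open in \cite{HMW}. Given $Q \in \cM_4$, call two players $k \neq l$ \emph{level} if $q_{kl}=\frac12$. Let $g(Q)$ be the distribution of the winner under the following procedure.

\medskip
\emph{Step 1:} Choose two finalists uniformly at random.

\emph{Step 2:} If the two remaining players are level and the finalists have different row sums in $Q$, the finalist with the larger row sum wins. In all other cases the finalists toss a fair coin.

\medskip
This rule is honest. Indeed, a finalist has no influence on whether the non-finalists are level, and raising one of his entries increases his own row sum and nobody else's.

Now let $P \in \cD_4$ describe two strong and two weak players:
\[
p_{12}=p_{34}=\tfrac12, \qquad p_{13}=p_{14}=p_{23}=p_{24}=1.
\]
Every final is then a coin toss, so $g(P)$ is uniform. But the slightest improvement by a weak player earns him an outright victory in one of the six finals, and the slightest lapse costs a strong player one final. This leaves room to alter the value at $P$ itself.

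\begin{theorem}\label{thm:four}
$\left(\frac16,\frac16,\frac13,\frac13\right) \in \cA_4$.
\end{theorem}

\begin{proof}
Let $f=g$, except that at each relabelling of $P$ the rule $f$ gives $\frac16$ to each strong player and $\frac13$ to each weak one. By Lemma \ref{lem:rule} it is enough to show that $f$ is honest.

Let $Q'$ arise from $Q$ by raising an entry in row $i$. Since $g$ is honest, we may assume that $Q$ or $Q'$ is a relabelling of $P$. The three players other than $i$ then contain exactly one level pair, the same in both matrices. Let $j$ be the third of these players, and let $\Delta$ be the row sum of $i$ minus that of $j$. Two of the three finals involving $i$ are coin tosses, so in either matrix $g_i=\frac16$ if $\Delta<0$ and $g_i=\frac13$ if $\Delta>0$. Moreover $\Delta(Q)<\Delta(Q')$, and $\Delta=0$ at a relabelling of $P$.

Hence exactly one of $Q,Q'$ is a relabelling of $P$. If it is $Q$, then $f_i(Q) \leq \frac13=f_i(Q')$. If it is $Q'$, then $f_i(Q)=\frac16 \leq f_i(Q')$.
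\end{proof}

\section{$n$-Player Tournaments}\label{sect:nplayer}

With five or more players, the two best can be shut out altogether. We borrow from the proof of \cite[Theorem 4.3]{HMW} the idea of handing a player a token when his opponents can be recognized from the entries of a generic matrix. There, whatever probability is left over goes to a player who took no part. Here it goes to the players at the top of the table.

\begin{theorem}\label{thm:third}
Let $n \geq 5$. If $x \in \cP_n$ satisfies $x_1=x_2$ and $x_j \leq \frac13$ for all $j \geq 3$, then $x \in \cA_n$.
\end{theorem}

\begin{proof}
Choose $P \in \cD_n$ with $p_{12}=\frac12$ and $p_{1j}=p_{2j}=1$ for $j \geq 3$, such that the submatrix on $\{3,\dots,n\}$ is generic with all entries in $(0,1)$.

Let $Q \in \cM_n$. Say that $u$ \emph{routs} $v$ if $q_{uv}=1$, and let $s_u$ be the number of players routed by $u$. The players who maximize $s_u$ are the \emph{leaders}, and $\ell=\ell(Q)$ is their number. A player $v$ is \emph{certified as $j \in \{3,\dots,n\}$} if the other players can be divided into two \emph{heads} $h,h'$ and a set $C$ of size $n-3$ so that
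\begin{enumerate}
\item[(C1)] both heads rout every member of $C$, and neither head routs the other;
\item[(C2)] some bijection $\lambda:C \to \{3,\dots,n\} \setminus \{j\}$ satisfies $q_{uu'}=p_{\lambda(u)\lambda(u')}$ for all $u,u' \in C$.
\end{enumerate}
Once $v$ is deleted, the heads are exactly the players who rout somebody. Since $|C| \geq 2$, genericity then determines $\lambda$ and $j$. Give $v$ a token of weight $t_v=x_j$ if he is certified as $j$, and put $t_v=0$ if he is not certified. Note that $t_v$ does not depend on the entries involving $v$. Put $L=1-\sum_v t_v$ and
\[
f_v(Q)=\begin{cases} t_v+L/\ell & \text{if $v$ is a leader,} \\ t_v & \text{otherwise.} \end{cases}
\]
At $Q=P$, each $j \geq 3$ is certified as $j$, while $1$ and $2$ are the leaders and are not certified. Thus $f(P)=x$. As the definition ignores the players' names, it remains by Lemma \ref{lem:rule} to prove that $L \geq 0$ and that $f$ is honest.

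\medskip
\noindent\emph{Claim:} Let $v$ be certified, with $h,h',C$ as above, and let $z \neq v$ be certified too.
\begin{enumerate}
\item[(a)] If $z \in C$, then the heads for $z$ are $h$ and $h'$. In particular, both rout $v$.
\item[(b)] If $z$ is a head, say $z=h'$, then neither of $h$ and $v$ routs the other.
\end{enumerate}
In case (a), both $h$ and $h'$ rout the non-empty set $C \setminus \{z\}$, so they are the heads for $z$. In case (b), $h$ is a head for $z$ because he routs $C$. The second head is not routed by $h$, so it must be $v$. This proves the claim.

\medskip
\noindent\emph{Proof that $L \geq 0$.} This is clear if at most three players are certified. Suppose there are at least four, and let $v$ be one of them. Then case (a) occurs for some $z$, which rules out case (b). So all certified players have the same heads and lie in $C \cup \{v\}$, whence $n-2 \geq 4$. Any two of their bijections have $n-4 \geq 2$ players in their common domain, and so agree there by genericity. The bijections therefore combine to a map $C \cup \{v\} \to \{3,\dots,n\}$. This map is injective, since any two players lie together in the domain of one of the bijections. Each certified player is thus certified as his own image, and $\sum_z t_z \leq \sum_{j \geq 3} x_j \leq 1$.

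\medskip
\noindent\emph{Proof of honesty.} Let $Q'$ arise from $Q$ by raising $q_{ik}$. The token of $i$ has the same weight $t \leq \frac13$ in both, so we may assume that $i$ is a leader in $Q$. He is then a leader in $Q'$, and every leader in $Q'$ is a leader in $Q$. We must show that
\begin{equation}\label{eq:leader}
L(Q)/\ell(Q) \leq L(Q')/\ell(Q').
\end{equation}
This is immediate unless $t_v(Q')>t_v(Q)$ for some $v$, necessarily with $v \notin \{i,k\}$. Let $h,h',C$ certify such a $v$ in $Q'$. There, a member of $C$ routs at most one player and a head routs at least two. So the leader $i$ is a head, say $i=h$.

Condition (C2) also holds in $Q$, so (C1) must fail there. This means that either $k \in C$ and $i$ does not rout $k$ in $Q$, or $k=h'$ and $h'$ routs $i$ in $Q$. Either way, $s_i-s_{h'}$ is smaller by one in $Q$ than in $Q'$. But this difference is at least $0$ in $Q$ and at most $1$ in $Q'$, so it takes exactly these values. Hence $h'$ is a leader in $Q$ but not in $Q'$, which gives $\ell(Q) \geq \ell(Q')+1$. It also follows that, in $Q'$, the player $v$ is routed by $i$ but not by $h'$. By the Claim, nobody outside $\{i,v\}$ is certified in $Q'$. Therefore
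\[
L(Q') \geq \tfrac23-t, \qquad L(Q) \leq 1-t.
\]
If $\ell(Q')=1$, then \eqref{eq:leader} follows from $\frac12(1-t) \leq \frac23-t$. Otherwise the leaders in $Q'$ are $i$ and $v$. Then $s_v=n-2$, so $v$ routs everybody except $i$, including $h'$. By part (b) of the Claim, $i$ is not certified and $t=0$. The left side of \eqref{eq:leader} is now at most $\frac13$ and the right side is at least $\frac13$.
\end{proof}

\begin{corollary}\label{cor:false}
We have $\Pi_{1,\,4}=\frac16$, and $\Pi_{1,\,n}=0$ for all $n \geq 5$. For every $n \geq 4$ we have $\Pi^{n,\,n} \geq \frac13$ and $\cA_n \neq \cA_n^*$.
\end{corollary}

\begin{proof}
For $n=4$ use Theorem \ref{thm:four} and Lemma \ref{lem:known}(iii). For $n \geq 5$ apply Theorem \ref{thm:third} to $\left(0,\dots,0,\frac13,\frac13,\frac13\right)$. The last assertion follows from \eqref{eq:star}.
\end{proof}

Can the worst player get from $\frac13$ all the way to $\frac12$? In a small field he cannot. We show this by the method of ``buffing and nerfing'' from \cite{HMW}, that is, by turning players into copies of one another.

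\begin{proposition}\label{prop:upper}
For $n \geq 4$ we have $\Pi^{n,\,n} \leq \frac{2n+19}{72}$. In particular, $\Pi^{n,\,n}<\frac12$ for $4 \leq n \leq 8$.
\end{proposition}

\begin{proof}
Fix a symmetric and honest tournament and $P \in \cD_n$, and put $\eta=1-2\pi_n(P)$. Given a multiset $M=\{\tau(1),\dots,\tau(n)\}$ of elements of $[n]$ and $i \in M$, let $\pi(i;M)=\pi_v(P^\tau)$ for any $v$ with $\tau(v)=i$. This is well defined by symmetry. By Lemma \ref{lem:known}(i),
\begin{equation}\label{eq:buff}
\pi(i;M) \leq \pi(j;M-i+j) \qquad \text{whenever } j \leq i.
\end{equation}
For $k=2,3$, let $M_k=\{1,\dots,n-1\}+k$. By \eqref{eq:buff} both copies of $k$ in $M_k$ win with probability at least $\pi_n(P)$, so $\pi(1;M_k) \leq \eta$. Put
\[
A=M_2-1+2, \qquad B=M_3-1+2=M_2-1+3.
\]
Thus $A$ contains $2,2,2,3$ and $B$ contains $2,2,3,3$, and the rest of each consists of one copy of every $j$ with $4 \leq j \leq n-1$. By \eqref{eq:buff}, each of $\pi(2;A)$, $\pi(2;B)$ and $\pi(3;B)$ is at most $\eta$. Also $\pi(3;A) \leq \frac14$, since $A-3+2$ contains four copies of $2$. Hence
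\[
\sum_{j=4}^{n-1} \pi(j;A) \geq \tfrac34-3\eta, \qquad \sum_{j=4}^{n-1} \pi(j;B) \geq 1-4\eta.
\]
For each such $j$, the multiset $A-j+3=B-j+2$ has two copies of $3$ and three of $2$. So \eqref{eq:buff} gives $2\pi(j;A)+3\pi(j;B) \leq 1$. Summing over $j$ yields $\frac92-18\eta \leq n-4$, which is the stated bound.
\end{proof}

\section{Tournaments with a Jury}\label{sect:jury}

Let
\[
\cB_n=\left\{x \in \cP_n : x_i \leq \tfrac12 \text{ for all } i \geq 2\right\}.
\]
Lemma \ref{lem:known}(ii) says that $\cA_n \subseteq \cB_n$. Our main result is that obstructions like the one in Proposition \ref{prop:upper} eventually disappear completely.

\begin{theorem}\label{thm:main}
$\cA_n=\cB_n$ for every $n \geq 50$. Moreover, for such $n$ and any generic $P \in \cD_n$, every point in the relative interior of $\cB_n$ equals $\wv(\T,P)$ for some symmetric and strictly honest tournament $\T$.
\end{theorem}

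The work lies in sharing the prize between two prescribed players.

\begin{proposition}\label{prop:pair}
Let $n \geq 50$, let $P \in \cM_n$ be generic and let $a,b \in [n]$ be distinct. Then some honest rule realizes $\frac12(e_a+e_b)$ at $P$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}, assuming Proposition \ref{prop:pair}]
We first note that $\cB_n$ is the convex hull of $e_1$ and the points $\frac12(e_a+e_b)$, $a \neq b$. Indeed, the latter are the corners of the polytope $\{x \in \cP_n : x_i \leq \frac12 \text{ for all } i\}$, while any $x \in \cP_n$ with $x_1>\frac12$ is the convex combination
\[
x=(2x_1-1)\,e_1+\sum_{b \geq 2} 2x_b \cdot \tfrac12(e_1+e_b).
\]
Fix a generic $P \in \cD_n$, and let $K$ be the set of win vectors at $P$ of symmetric and strictly honest tournaments. Then $K \subseteq \cB_n$ by Lemma \ref{lem:known}(ii). Also $K$ is convex, since we may toss a biased coin to decide which of two tournaments to play. The rule which picks uniformly among the players of largest row sum is honest and realizes $e_1$ at $P$. So, by Proposition \ref{prop:pair} and Lemma \ref{lem:rule}, the closure of $K$ is $\cB_n$. A convex set contains the relative interior of its closure, and both assertions follow.
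\end{proof}

Here is the plan for Proposition \ref{prop:pair}. A player gets a token worth $\frac12$ if his opponents look like $P$ with $a$ or $b$ removed. This does not depend on his own results, so it does not threaten honesty. The difficulty is to dispose of the leftover probability when fewer than two tokens are issued, since a player can affect the tokens of others.

We appoint four players as a jury and assess everyone else only by their results against it. The non-jurors, who then cannot alter one another's assessments, share the leftover. Nearly all of it is paid out in rebates which do not depend on the recipient's own results.\footnote{Dividing the participants into groups so that nobody affects his own chances is a standard device in impartial selection \cite{AFPT, HM}. Rebates which ignore the recipient's own report and nearly balance a budget are familiar from auction theory, see Guo and Conitzer \cite{GC} and Moulin \cite{Mou}. We use no results from these papers.} A tiny discrepancy remains. We split it equally, and cancel any incentive to lose which this creates by a small bonus for playing well. The bonus is switched off near the matrices at which there is nothing to share.

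The rebates come from the following lemma. Let $\Lambda$ be a finite set and $O \subseteq \Lambda$. For a multiset $Z$ of elements of $\Lambda$, let $d(Z)$ be the number of elements of $O$ which do not occur in $Z$, and $c(Z)$ the number which occur exactly once. A function of multisets is \emph{invariant} if it is unchanged by every permutation of $\Lambda$ which fixes $\Lambda \setminus O$ pointwise. Sums over a multiset are taken with multiplicity.

\begin{lemma}\label{lem:rebate}
Let $m \geq 46$, $|O| \geq m-2$, $\mu=\frac{1}{m-4}$ and $\kappa \in \{0,1\}$. Let $D$ be an invariant function from multisets of size $m$ to $[0,1]$, with $D(Z)=\kappa$ whenever $d(Z) \geq 1$. Then there is a real function $\varphi$ on multisets of size $m-1$ with the following properties.
\begin{enumerate}
\item[(i)] If $d(R)=0$, then $\varphi(R)=0$. If $i$ is the only element of $O$ missing from $R$, then $\varphi(R)=D(R+i)/c(R+i) \in [0,\mu]$.
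\item[(ii)] If $d(R) \geq 2$, then $|\varphi(R)-\kappa/m| \leq \frac{3}{20}\mu$. If in addition $\kappa=0$, then $\varphi(R) \leq \frac{3}{95}\mu$.
\item[(iii)] For $Z$ of size $m$, the difference $D(Z)-\sum_{z \in Z}\varphi(Z-z)$ has absolute value at most $\mu/125$, and it vanishes unless $d(Z)=9$.
\end{enumerate}
\end{lemma}

We prove the lemma at the end of the section, after showing how it is used.

\begin{proof}[Proof of Proposition \ref{prop:pair}]
To keep the entrants apart from the indices of $P$, we write $V$ for the index set of the variable matrix $Q \in \cM_n$. Fix a set $J \subset V$ of four \emph{jurors}, and put
\[
W=V \setminus J, \qquad m=|W|=n-4 \geq 46, \qquad \mu=\frac1{m-4}.
\]
We define $f(Q)$ in five steps.

\medskip
\noindent\emph{Step 1: Identifying the jurors.} Call a set $S \subseteq J$ with $|S| \geq 3$ \emph{consistent} if there is an injection $\lambda_S:S \to [n]$ with $q_{uv}=p_{\lambda_S(u)\lambda_S(v)}$ for all $u,v \in S$. By genericity, $\lambda_S$ is unique. Two consistent sets share at least two jurors, so their injections agree on the overlap. Let $\lambda:J \to [n]$ be the common extension of these injections, with the value $1$ at any juror who lies in no consistent set. Then $\lambda$ depends only on the entries of $Q$ within $J$.

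\medskip
\noindent\emph{Step 2: Records and types.} For $w \in W$ and $u \in J$, round $q_{wu}$ down to an entry in column $\lambda(u)$ of $P$, or up to the smallest entry of that column if this is impossible. Let $y_w(u) \in [n]$ be the row containing the resulting entry. We call $y_w \in [n]^J$ the \emph{record} of $w$. The \emph{rank} of a record $y$ is
\[
\rho(y)=\sum_{u \in J} \#\{i : p_{i\lambda(u)}<p_{y(u)\lambda(u)}\} \in \{0,1,\dots,4(n-1)\}.
\]
Raising an entry in row $w$ either leaves $y_w$ unchanged or increases its rank by at least one. It has no effect on Step 1 or on any other record.

Let $\Lambda=[n] \cup \{*\}$. For $s \in J \cup \{0\}$, the \emph{$s$-type} of a record $y$ is $i \in [n]$ if $y(u)=i$ for all $u \in J \setminus \{s\}$, and is $*$ if there is no such $i$. So the $0$-type requires all four jurors to agree, while the $u$-type ignores juror $u$. Two different sets of the form $J \setminus \{s\}$ intersect and have union $J$. Consequently:
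\begin{enumerate}
\item[(T1)] a record of $0$-type $i \neq *$ has $s$-type $i$ for every $s$;
\item[(T2)] if the $s$-type of a record differs from $*$ for two values of $s$, then its $0$-type differs from $*$, and so all its types coincide.
\end{enumerate}

\medskip
\noindent\emph{Step 3: Tokens.} The \emph{view} of a player $z$ is a map $V \setminus \{z\} \to \Lambda$. It sends each juror $u \neq z$ to $\lambda(u)$. It sends each $w \in W \setminus \{z\}$ to the $z$-type of $y_w$ if $z \in J$, and to the $0$-type of $y_w$ if $z \in W$. Player $z$ receives a \emph{token} if $J \setminus \{z\}$ is consistent and his view is a bijection onto $[n] \setminus \{a\}$ or onto $[n] \setminus \{b\}$.

Whether $z$ receives a token does not depend on the entries involving $z$. This is clear for $z \in W$. For $z \in J$, note that if $J \setminus \{z\}$ is consistent then the entries within this set determine $\lambda$ on it, and that $z$-types involve only these three jurors.

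\medskip
\noindent\emph{Claim 1:} Whatever the records are, at most two players receive tokens.

\smallskip
Suppose three do. Their views avoid $*$, so by (T2) any two of them agree on their common domain. They therefore combine to a map $V \to [n]$. Any two players lie together in the domain of one of the three views, so this map is a bijection. It sends each of the three token holders to the value omitted by his view, which is $a$ or $b$. This is a contradiction.

\medskip
\noindent\emph{Step 4: Rebates.} Regard the entries within $J$, and hence $\lambda$, as fixed. Put
\[
O=[n] \setminus \big(\{a,b\} \cup \lambda(J)\big), \qquad \text{so that } |O| \geq m-2.
\]
For a multiset $Y$ of records, let $Y^s$ be the multiset of their $s$-types. By (T1),
\begin{equation}\label{eq:dmono}
d(Y^u) \leq d(Y^0) \qquad \text{for all } u \in J.
\end{equation}
Let $Y$ be the multiset of the $m$ records of the players in $W$. The number of tokens given to members of $W$ is a function $t_0(Y^0) \in \{0,1,2\}$, and the number given to a juror $u$ is a function $t_u(Y^u) \in \{0,1\}$. Every element of $\Lambda$ is the $s$-type of some record, so each $t_s$ is defined on all multisets of $m$ elements of $\Lambda$. Since $O$ avoids $a$, $b$ and $\lambda(J)$, each $t_s$ is invariant, and $t_s(Z)=0$ whenever $d(Z) \geq 1$. The probability left over after the tokens are paid is
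\[
L(Y)=1-\tfrac12 t_0(Y^0)-\tfrac12\sum_{u \in J} t_u(Y^u),
\]
which is non-negative by Claim 1.

Apply Lemma \ref{lem:rebate} with $D=1-\frac12 t_0$ and $\kappa=1$ to get a function $\varphi_0$. For each $u \in J$, apply it with $D=t_u$ and $\kappa=0$ to get $\varphi_u$. For multisets $R$ and $Y$ of $m-1$ and $m$ records respectively, define the \emph{rebate} and the \emph{discrepancy} by
\[
\Phi(R)=\varphi_0(R^0)-\tfrac12\sum_{u \in J}\varphi_u(R^u), \qquad E(Y)=L(Y)-\sum_{y \in Y}\Phi(Y-y).
\]
By Lemma \ref{lem:rebate}(iii) and \eqref{eq:dmono},
\begin{equation}\label{eq:error}
|E(Y)| \leq \varepsilon:=\frac{3\mu}{125}, \qquad \text{and} \qquad E(Y)=0 \ \text{ if } d(Y^0) \leq 8.
\end{equation}

\medskip
\noindent\emph{Claim 2:} $\Phi(R) \geq 0$ for all $R$, and $\Phi(R) \geq 0.21\mu$ if $d(R^0) \geq 2$.

\smallskip
Case (a): $d(R^0)=0$. Then $\Phi(R)=0$ by \eqref{eq:dmono} and Lemma \ref{lem:rebate}(i).

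Case (b): $d(R^0)=1$. Let $i \in O$ be missing from $R^0$, and let $Y$ be $R$ together with the record $(i,i,i,i)$. Then $\varphi_0(R^0)=\big(1-\frac12 t_0(Y^0)\big)/c(Y^0)$. We check that
\begin{equation}\label{eq:samec}
\varphi_u(R^u)=t_u(Y^u)/c(Y^0) \qquad \text{for all } u \in J,
\end{equation}
which gives $\Phi(R)=L(Y)/c(Y^0) \geq 0$. If $d(R^u)=0$, then $i$ occurs at least twice in $Y^u$, so both sides of \eqref{eq:samec} vanish. Otherwise $i$ is the only element of $O$ missing from $R^u$, and $\varphi_u(R^u)=t_u(Y^u)/c(Y^u)$. We may assume $t_u(Y^u)=1$. Each element of $O$ then occurs exactly once in $Y^u$. It occurs at least once in $Y^0$, hence exactly once by (T1). So $c(Y^u)=c(Y^0)$, as required.

Case (c): $d(R^0) \geq 2$. Call a juror $u$ \emph{active} if $d(R^u)=1$ and $\varphi_u(R^u)>0$. In that case $R^u$ extends to a multiset on which $t_u=1$, so $*$ does not occur in $R^u$. If two jurors were active, (T2) would give $R^0=R^u$ for either of them, contrary to $d(R^0) \geq 2$. So at most one juror is active. By Lemma \ref{lem:rebate}, we have $\varphi_u(R^u) \leq \mu$ for an active juror and $\varphi_u(R^u) \leq \frac{3}{95}\mu$ for any other. Since $\frac1m \geq \frac{21}{23}\mu$, we get
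\[
\Phi(R) \geq \left(\frac{21}{23}-\frac{3}{20}-\frac12\Big(1+\frac{9}{95}\Big)\right)\mu>0.21\mu.
\]
This proves Claim 2.

\medskip
\noindent\emph{Step 5: The final shares.} Call a pair of distinct players $w,w' \in W$ \emph{open} if
\[
d\big((Y-y_w-y_{w'})^0\big) \geq 3.
\]
Neither member of a pair can affect whether it is open. For $w \in W$ put
\begin{equation}\label{eq:share}
g_w=\Phi(Y-y_w)+\frac{E(Y)}{m}+\frac{2\varepsilon}{m(m-1)}\sum_{w' :\, \{w,w'\} \text{ open}}\big(\rho(y_w)-\rho(y_{w'})\big),
\end{equation}
and for $u \in J$ put $g_u=0$. Finally, let $f_z(Q)=g_z+\frac12$ if $z$ has a token, and $f_z(Q)=g_z$ otherwise. There are three things to verify.

\medskip
\noindent\emph{$f(Q)$ is a probability vector.} When \eqref{eq:share} is summed over $w$, the last terms cancel in pairs. So $\sum_w g_w=L(Y)$ and $\sum_z f_z(Q)=1$. To see that $g_w \geq 0$, put $R=Y-y_w$. If $d(R^0) \leq 1$, then no pair containing $w$ is open, and $E(Y)=0$ by \eqref{eq:error}. Hence $g_w=\Phi(R) \geq 0$. If $d(R^0) \geq 2$, then Claim 2 gives
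\[
g_w \geq 0.21\mu-\frac{\varepsilon}{m}\big(1+8(n-1)\big)=\left(0.21-\frac{3}{125}\cdot\frac{8n-7}{n-4}\right)\mu.
\]
For $n \geq 50$ the subtracted term in the bracket is at most $\frac{3}{125}\cdot\frac{393}{46}<0.206$, so $g_w>0$.

\medskip
\noindent\emph{$f$ is honest.} Nobody can affect his own token, and a juror receives nothing else. So it suffices to consider $g_w$, for $w \in W$, when $y_w$ is replaced by a record of strictly larger rank. The multiset $R=Y-y_w$ is unchanged, and so is the set of open pairs containing $w$. Thus the first term of \eqref{eq:share} stays the same and the third does not decrease. If $E$ vanishes both before and after the change, we are done. If not, \eqref{eq:error} shows that $d(R^0) \geq 9$, so all $m-1$ pairs containing $w$ are open. The third term then increases by at least $2\varepsilon/m$, while the second decreases by at most $2\varepsilon/m$.

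\medskip
\noindent\emph{$f$ realizes $\frac12(e_a+e_b)$ at $P$.} Let $Q=P^\tau$ for a permutation $\tau$. Then $J$ and its three-element subsets are consistent, and every player's view is a restriction of $\tau$. So $\tau^{-1}(a)$ and $\tau^{-1}(b)$ receive tokens. Hence $L(Y)=0$, and all the $g_w$ vanish because they are non-negative with sum $L(Y)$.
\end{proof}

It remains to supply the rebates. We solve the equations $\sum_{z \in Z}\varphi(Z-z)=D(Z)$ in order of increasing $d(Z)$, and stop when the solution has become nearly constant.

\begin{proof}[Proof of Lemma \ref{lem:rebate}]
Let $Z$ have size $m$. Call a member of $Z$ \emph{single} if it lies in $O$ and occurs only once in $Z$, and let $Z'$ be the multiset of the remaining $m-c(Z)$ members. Deleting a single member increases $d$ by one, while deleting a member of $Z'$ leaves $d$ unchanged. Counting the occurrences of elements of $O$ gives $c(Z)+2\big(|O|-d(Z)-c(Z)\big) \leq m$. Since $|O| \geq m-2$, it follows that
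\begin{equation}\label{eq:singles}
c(Z) \geq m-2d(Z)-4, \qquad |Z'| \leq 2d(Z)+4.
\end{equation}

Put $\varphi(R)=0$ if $d(R)=0$, and $\varphi(R)=\kappa/m$ if $d(R) \geq 10$. The other values are defined recursively. Let $0 \leq k \leq 8$, and suppose $\varphi$ is defined and invariant on the multisets with $d(R)=k$. For $Z$ of size $m$ with $d(Z)=k$, we have $c(Z)>0$ by \eqref{eq:singles}, and
\begin{equation}\label{eq:rec}
\Psi(Z)=\frac{1}{c(Z)}\Big(D(Z)-\sum_{z \in Z'}\varphi(Z-z)\Big)
\end{equation}
is an invariant function of $Z$. If $d(R)=k+1$, put $\varphi(R)=\Psi(R+i)$, where $i$ is any element of $O$ missing from $R$. The choice does not matter, because the transposition of two missing elements fixes $R$. The new values of $\varphi$ are again invariant.

If $d(Z) \leq 8$, then $\varphi(Z-z)=\Psi(Z)$ for each of the $c(Z)$ single members $z$. So \eqref{eq:rec} says that $\sum_{z \in Z}\varphi(Z-z)=D(Z)$. The same equation holds if $d(Z) \geq 10$, when both sides equal $\kappa$. The case $k=0$ of the recursion, together with \eqref{eq:singles}, gives (i).

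Let $\delta_k$ be the maximum of $|\varphi(R)-\kappa/m|$ over all $R$ with $d(R)=k$, or zero if there is no such $R$. By (i), $\delta_1 \leq \mu$. If $1 \leq d(Z) \leq 8$, then $D(Z)=\kappa$, and \eqref{eq:rec} can be rewritten as
\[
\Psi(Z)-\frac{\kappa}{m}=-\frac{1}{c(Z)}\sum_{z \in Z'}\Big(\varphi(Z-z)-\frac{\kappa}{m}\Big).
\]
By \eqref{eq:singles} and $m \geq 46$, we obtain
\[
\delta_{k+1} \leq \frac{2k+4}{m-2k-4}\,\delta_k \leq \frac{k+2}{21-k}\,\delta_k, \qquad 1 \leq k \leq 8.
\]
Hence $\delta_2 \leq \frac{3}{20}\mu$, and $\delta_k \leq \frac{3}{20}\cdot\frac{4}{19}\mu=\frac{3}{95}\mu$ for all $k \geq 3$. If $\kappa=0$ and $d(R)=2$, then $\varphi(R) \leq 0$ by \eqref{eq:rec} and (i). This proves (ii).

Finally, let $d(Z)=9$. For every single member $z$ we have $\varphi(Z-z)=\kappa/m$, and $|Z'| \leq 22$. Therefore
\[
\Big|D(Z)-\sum_{z \in Z}\varphi(Z-z)\Big| \leq 22\,\delta_9 \leq 22\mu\prod_{k=1}^{8}\frac{k+2}{21-k}=\frac{66}{8398}\,\mu<\frac{\mu}{125},
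\]
which completes the proof of (iii).
\end{proof}

\section{Final Remarks}\label{sect:final}

Together with the cases settled in \cite{HMW}, Corollary \ref{cor:false} shows that $\cA_n=\cA_n^*$ holds exactly when $n \leq 3$, and Theorem \ref{thm:main} gives the correct answer for $n \geq 50$. In between we know the least winning probability of the best player, but not the whole of $\cA_n$. Let $n_0$ be least such that $\cA_n=\cB_n$ for all $n \geq n_0$. Equality fails for $n=3$ by \eqref{eq:star}, and for $4 \leq n \leq 8$ by Proposition \ref{prop:upper}. So
\[
9 \leq n_0 \leq 50,
\]
and we have no reason to think that the upper bound is sharp. Even for four players the greatest chance of the worst one is unknown. Our results place it between $\frac13$ and $\frac38$. We have also not decided which boundary points of $\cB_n$ are attained by an actual tournament, which is the analogue of \cite[Question 4.6]{HMW}.

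Some assumption on $P$ is needed in the second part of Theorem \ref{thm:main}, since symmetry forces players with identical rows to have equal chances. Genericity is a convenient way of making the players recognizable, and it would be interesting to know how far it can be weakened. The number of matches is another matter we have ignored. Lemma \ref{lem:rule} uses enough of them to tell all the entries of $P$ apart, and one may ask how much unfairness is possible when each pair meets only a few times.

Finally, a different line of work, see for example \cite{SSW} and \cite{DLW}, studies rules for a single round-robin which must crown an undefeated player, and asks how much two players can gain by fixing the match between them. There, some reward for merit is imposed as an axiom. Theorem \ref{thm:main} shows that, in a large field, very little of the kind follows from symmetry and honesty alone. An organizer who knows a generic matrix of strengths, without knowing who is who, can respect both and still all but guarantee that the title goes to one of any two positions in the ranking that he chooses.

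\end{document}
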